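# The Price of a Hessian-Independent Convergence Time in Extremum Seeking with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like extremum seeking can reach a neighborhood of the optimizer, locally, in a time that depends neither on the initial condition nor on the Hessian. We determine how far any deterministic controller can extend this property. The costs are smooth, strongly convex static maps of $n\ge2$ variables. Their minimizer lies in a known ball of radius $R$ and must be located within $\nu\le R/4$.

Under any measurement delay $D>0$, a controller whose input has locally finite length can settle in a Hessian-independent time if and only if $n=2$. Now let the condition number be at most $\kappa\ge2$, and prescribe a time in $(kD,(k+1)D]$, $k\ge1$. The input then needs on the order of $Q^{1/k}$ monotone strokes per delay interval, where $Q=(R/\nu)^{n-1}\kappa^{(n-2)/2}$. For $n\ge3$ and fixed $R/\nu$, it needs a travel budget of order $R\kappa^{1/(2p^k-2)}$ per delay interval (among budgets at least $R$), where $p=(n-1)/(n-2)$. In fixed dimension, both bounds are attained up to logarithmic factors by a controller that records exact cost values. Hence a large fixed travel budget gives the optimal settling time $D\ln\ln\kappa/\ln p+O(D)$. Without delay, the optimal total number of strokes is of order $\ln Q$.

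## 1. Introduction

Extremum seeking (ES) steers an input toward the minimizer of a cost that can be measured but has no known model. The Newton-based scheme of Ghaffari et al. (2012) removed the Hessian from the local convergence rate. Building on the flows of Garg and Panagou (2018), Poveda and Krstić (2020, 2021) removed both the Hessian and the initial condition from a bound on the convergence *time*. Their Newton-like result is local and assumes instantaneous measurements, and its dither frequency is selected after the cost has been fixed.

Later work suggests that such guarantees tolerate delays. Oliveira et al. (2017) compensate delays in Newton-based ES, and Yilmaz and Krstić (2024) obtain prescribed-time convergence with chirped probing. For scalar, locally quadratic maps, Espitia et al. (2025) give a Newton scheme that settles arbitrarily soon after four times the delay. It is natural to ask whether one controller can do this for all multivariable strongly convex costs, and how much probing it needs.

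Existing lower bounds do not answer this question. Muehlebach and Jordan (2020) treat time-normalized gradient-based differential equations. Results on optimization in rounds count queries at isolated points (Nemirovski, 1994; Bubeck and Mikulincer, 2020; Brânzei and Li, 2021; Liu, 2026). An ES loop instead measures the cost along an entire curve.

In this paper we answer the question for arbitrary deterministic controllers. With three or more inputs, every positive delay rules out a Hessian-independent settling time, at any finite probing speed. We also find, up to logarithmic factors in fixed dimension, how the oscillation and the speed of the input must grow with the condition number. The lower bounds hold even if all derivatives of the cost are measured. The upper bounds use only exact cost values. We know of no earlier bounds of this kind for ES.

Several of our tools are borrowed. The lower bounds use resisting oracles (Nemirovski and Yudin, 1983), and a scalar form of Lemma 6(b) appears in arXiv:2612.37288, Appendix A.3. The controller combines cutting planes with act-and-wait timing (Insperger, 2006). Its probing curves are related to the dyadic lattices of Bambah and Woods (1971) and the stabbing lines of Har-Peled and Jones (2021). Exponents of the form found in Theorem 3 occur for local search on grids (Brânzei and Li, 2021), where the search region remains a cube. Here it is an arbitrary convex set, and controlling its shape is the main difficulty.

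Section 2 formulates the problem. Section 3 contains the controller, the results and the proofs. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\mathbb B$ for the closed Euclidean unit ball and $e_1,\dots,e_n$ for the standard basis. The positive constants $c,C,C_1,\dots$ depend only on $n$ unless stated otherwise, and $c,C$ may change between occurrences. For an ellipsoid $E$, the set $sE$ is its dilation about its own center.

Let $K\subset\mathbb R^n$ be bounded and convex with nonempty interior. Let $a_l(K)$ be the supremum of the radii of $l$-dimensional discs contained in $K$, and put $v_i(K):=a_1(K)\cdots a_i(K)$. The numbers $a_1\ge\dots\ge a_n$ are monotone under inclusion, and for an ellipsoid they are its semi-axes. By the theorem of John (1948), the ellipsoid $J(K)$ of largest volume in $\overline K$ satisfies $\overline K\subset nJ(K)$. Therefore
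$$a_l(J(K))\le a_l(K)\le n\,a_l(J(K)).\tag{1}$$

### 2.2 Problem Statement

Fix $n\ge2$, $R\ge4\nu>0$ and $\kappa\ge2$.

**Assumption 1.** The cost $\phi:\mathbb R^n\to\mathbb R$ is $C^\infty$ and satisfies $mI\preceq\nabla^2\phi\preceq\kappa mI$ for some unknown $m>0$. Its minimizer $z^*$ lies in $R\mathbb B$. □

Call this class $\mathcal F_\kappa$, and let $\mathcal F_\infty:=\bigcup_\kappa\mathcal F_\kappa$. All these costs satisfy the hypothesis of Poveda and Krstić (2020).

**Definition.** A *seeker with delay* $D\ge0$ assigns to each cost $\phi$ in a class a continuous input $z_\phi:[0,\infty)\to\mathbb R^n$ with $z_\phi(0)=0$, subject to causality. That is, if $\phi=\psi$ on a neighborhood of $\{z_\phi(s):0\le s\le t-D\}$, then $z_\phi=z_\psi$ on $[0,t]$. The seeker *solves the class in time* $T$ if every cost in the class satisfies
$$|z_\phi(t)-z^*|\le\nu\qquad\forall\,t\ge T.\qquad\square$$

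In particular, the input on $[0,D]$ does not depend on the cost. Any deterministic controller with unique complete closed-loop solutions and a continuous input defines a seeker, once its initial state is fixed and coordinates are centered at $z(0)$. Predictors, resets, nonsmooth or time-varying gains, and unlimited memory are all allowed.

For $D>0$ we measure the probing effort in two ways. Each bound must hold for all costs in the class and all time intervals of length $D$.

- **Stroke budget $N\ge1$.** For each $b\in\mathbb R^n$, the interval splits into at most $N$ subintervals on which $b^\top z$ is monotone. A sinusoid of frequency $f$ uses about $2fD$ strokes.
- **Travel budget $\Lambda\ge R$.** The input has length at most $\Lambda$ on the interval. Thus $\Lambda/D$ bounds its mean speed.

Let $N^*$ and $\Lambda^*$ be the infima of the respective budgets among seekers that solve $\mathcal F_\kappa$ in time $T$. For $T>D>0$, put
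$$k:=\lceil T/D\rceil-1,\qquad\text{so that}\quad kD<T\le(k+1)D.$$

## 3. Fixed-Time Extremum Seeking with Delayed Measurements

### 3.1 Extremum Seeking Architecture

The controller maintains a convex search region $K$ and probes it with rasters, defined as follows.

Let $W:=nJ(K)$. For each ordering $\pi$ of the coordinates, write $W=o+L\mathbb B$, where $L$ is lower triangular in that ordering and has positive diagonal. Let $L_i$ be its $i$-th column. For $1\le i\le n$ and $d\in\mathbb Z_{\ge0}^{i-1}$, put $\|d\|:=\sum_l d_l$ and
$$G(\pi,d):=\{o+Ly:\ y\in[-1,1]^n,\ \ y_l\in2^{-d_l}\mathbb Z\text{ for }l<i,\ \ y_l=0\text{ for }l>i\}.$$
This *raster* consists of at most $3^n2^{\|d\|}$ segments of length $2|L_i|$. Their midpoints lie on the raster obtained by deleting the last entry of $d$. For empty $d$, the raster is one segment through $o$.

A finite family of indices $(\pi,d)$ that is closed under taking prefixes of $d$ therefore forms a tree of segments. If it has $S$ segments of total length $\ell$, a depth-first traversal traces it with at most $CS$ straight moves and length at most $2\ell$.

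Set
$$K_0:=2R\mathbb B,\qquad \tau:=\frac{T-kD}{k+1},\qquad h:=\frac{\nu^2}{8n^2\kappa R}.$$
Each round $j=0,\dots,k-1$ has three steps.

1. Choose a nonempty, finite, prefix-closed family of rasters for $K_j$, and let $\Gamma_j$ be its union. The families are specified in Section 3.4.
2. In time $\tau$, trace $\Gamma_j$ and its translates $\Gamma_j+he_l$, $l=1,\dots,n$. Then rest for time $D$.
3. Form $g_l(z):=(\phi(z+he_l)-\phi(z))/h$ for $z\in\Gamma_j$, and set
$$K_{j+1}:=\{x\in K_j:\ g(z)^\top(x-z)<0\ \ \forall z\in\Gamma_j\}.\tag{2}$$

If a region has empty interior, the seeker rests during the remaining rounds. Finally, it moves in time $\tau$ to a point $\hat z$ of least cost on the sets $\Gamma_j$ it has traced, and stays there. It arrives at time $T$.

The set $K_{j+1}$ is convex and disjoint from $\Gamma_j$. An interval of length $D$ meets at most two periods of motion, and all motion stays within $CR$ of the origin. So if $S$ and $\ell$ bound the size of every family, the seeker has budgets
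$$N\le CS,\qquad \Lambda\le C(\ell+R).\tag{3}$$

### 3.2 Main Results

The first result places no bound on the probing effort.

**Theorem 1.** Let $D>0$ and $\alpha\in(0,1]$.

(a) If $\alpha\le1/(n-1)$, then for every $T>D$ a seeker that uses only cost values and has $\alpha$-Hölder inputs solves $\mathcal F_\infty$ in time $T$.

(b) If $\alpha>1/(n-1)$, no seeker with locally $\alpha$-Hölder inputs solves $\mathcal F_\infty$ in finite time, even if the Hölder constants depend on the cost. For $n\ge3$, the same holds for inputs of locally finite length. □

Thus Lipschitz inputs give a Hessian-independent time in the plane and in no higher dimension. The next two theorems quantify the dependence on $\kappa$, uniformly in $k$.

**Theorem 2.** Let $T>D>0$ and $Q:=(R/\nu)^{n-1}\kappa^{(n-2)/2}$. Then
$$c\,Q^{1/k}\le N^*\le C\,Q^{1/k}\ln^{n-2}\!\big(2Q^{1/k}\big).\qquad\square$$

**Theorem 3.** Let $T>D>0$ and $n\ge3$. Put $p:=(n-1)/(n-2)$ and $X:=\kappa^{1/(2p^k-2)}$. Then
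$$c\,X\le\Lambda^*/R\le C'X\,(2+\ln X)^{C'},$$
where $C'$ depends only on $n$ and $R/\nu$. □

A logarithmic dependence remains in the delay-free setting.

**Theorem 4.** Let $D=0$ and $T>0$. Let $N_0^*$ be the least $N$ for which some seeker solves $\mathcal F_\kappa$ in time $T$ while every $b^\top z_\phi$ has at most $N$ monotone pieces on $[0,T]$. Then
$$c\ln Q\le N_0^*\le C\ln Q.\qquad\square$$

**Corollary 5.** Let $D>0$, and let $T^*$ be the infimum of the times in which $\mathcal F_\kappa$ can be solved with a given budget.

(a) With stroke budget $N\ge C$,
$$\frac{\ln Q}{\ln(CN)}\le\frac{T^*}{D}\le1+\frac{\ln Q}{\ln(cN/\ln^{n-2}N)}.$$

(b) Fix $n\ge3$, $R/\nu$, and a travel budget with $\Lambda/R$ sufficiently large in terms of these. Then
$$\frac{T^*}{D}=\frac{\ln\ln\kappa}{\ln p}+O(1)\qquad\text{as }\kappa\to\infty.\qquad\square$$

*Proof.* No time $T\le D$ is feasible, and each $k\ge1$ is available at times arbitrarily close to $kD$. Solving the bounds of Theorem 2 for $k$ gives (a). For (b), Theorem 3 forces $p^k-1\ge\ln\kappa/(2\ln(C\Lambda/R))$. Conversely, $p^k-1\ge\ln\kappa$ gives $X\le\sqrt e$, so a fixed budget suffices. ∎

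These results do not contradict Poveda and Krstić (2020), whose neighborhood and tuning depend on the cost. They bound the effort that any extension to all of $\mathcal F_\kappa$ must spend.

### 3.3 Proofs of Theorem 1 and the Lower Bounds

For an open ellipsoid $E$, let $q_E$ be the quadratic that has minimum zero at the center of $E$ and satisfies $E=\{q_E<1\}$. We say that $\phi$ is *adapted* to $E$ if on $E$ it equals a positive multiple of $q_E$ plus a constant. We begin with two ways of modifying such a cost.

**Lemma 6.** There is $\delta=\delta(n)\in(0,1/8]$ such that the following holds. Let $\phi$ be smooth and adapted to $E$, with Hessian $H$ on $E$.

(a) For every open ellipsoid $E'\subset\frac12E$, some smooth $\phi'$ is adapted to $E'$, has positive definite Hessian on $E$, and equals $\phi$ outside a compact subset of $E$.

(b) For every $x'\in\overline{\delta E}$, some smooth $\phi'$ equals $\phi$ outside $\frac12E$, satisfies $\frac23H\preceq\nabla^2\phi'\preceq\frac43H$ on $E$, and equals $\frac12(z-x')^\top H(z-x')$ plus a constant on $\frac14E$. □

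*Proof.* (a) We may assume $\phi=q_E$ on $E$. Let $f:=\frac12+\epsilon q_{E'}$, with $\epsilon>0$ so small that $f\le\frac58$ on $E$. Let $\zeta$ be smooth and convex, with $\zeta(s)=\max(s,0)$ for $|s|\ge\frac18$. On $E$ put $\phi':=f+\zeta(q_E-f)$. This function equals $q_E$ where $q_E\ge\frac34$, and it equals $f$ on $\frac12E$. Its Hessian is
$$\zeta'\,\nabla^2q_E+(1-\zeta')\nabla^2f+\zeta''\,\nabla(q_E-f)\nabla(q_E-f)^\top\succ0.$$

(b) After an affine change of variables and a rescaling, $E$ is the open unit ball and $\phi(y)=|y|^2/2$ on $E$. Fix a smooth $\chi$ that equals one on $\frac14\mathbb B$ and zero outside $\frac12\mathbb B$. Put $\phi'(y):=\phi(y)-\chi(y)\,x'^\top y$. The Hessian changes by at most $C\delta$, which is at most $\frac13$ for small $\delta$. ∎

**The hiding procedure.** Suppose that a seeker with delay $D>0$ solves a class in time $T>D$. Start with a cost $\phi_0$ adapted to an ellipsoid $E_0$. Given $\phi_j$ and $E_j$ with $j<k$, let
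$$Z_j:=z_{\phi_j}([jD,(j+1)D]).$$
We will choose $E_{j+1}\subset E_j$ disjoint from $Z_j$, and use Lemma 6 to obtain a cost $\phi_{j+1}$ in the class that is adapted to $E_{j+1}$. Let $x_j$ be the center of $E_j$.

Modifying $\phi_j$ on a compact subset of $E_j$ leaves the input on $[0,(j+1)D]$ unchanged. For $j=0$, that input does not depend on the cost. For $j\ge1$, induction gives $z_{\phi_j}([0,jD])=Z_0\cup\dots\cup Z_{j-1}$. This set misses $E_j$, so causality applies.

Since $z(T)$ cannot be within $\nu$ of two points that are $4\nu$ apart, we conclude:

> (H) The class cannot contain two modifications of $\phi_k$, on compact subsets of $E_k$, with minimizers $x_k+2\nu e_1$ and $x_k-2\nu e_1$.

**Proof of Theorem 1.** (a) We use a separator argument in the spirit of Llewellyn et al. (1989). Cover $R\mathbb B$ by finitely many grid cubes of diameter at most $\nu$. Each face is the image of an interval under a $1/(n-1)$-Hölder map (Milne, 1980). Trace all faces in time $(T-D)/2$, rest for time $D$, and use the remaining time to move to a best point $\hat z$ on the faces. If $\hat z\ne z^*$, the cost on the segment $[z^*,\hat z)$ is less than $\phi(\hat z)$. The segment therefore meets no face, and $|\hat z-z^*|\le\nu$.

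(b) We may assume $T>D$. We run the hiding procedure with $\phi_0=q_{E_0}$ and Lemma 6(a). The ellipsoid $E_j$ has its center in $e_1^\perp$, semi-axis $8\nu\,4^{k-j}$ along $e_1$, and all other semi-axes equal to some $r_j>0$. Start with $x_0=0$ and $r_0=R$.

The projection of $Z_j$ onto $e_1^\perp$ is compact. Its Hausdorff dimension is at most $1/\alpha$, or at most one for inputs of finite length. In either case it is less than $n-1$. Hence the projection misses some $x_{j+1}\in e_1^\perp$ with $|x_{j+1}-x_j|<r_j/4$. For small enough $r_{j+1}\le r_j/4$, the ellipsoid $E_{j+1}$ misses $Z_j$ and lies in $\frac12E_j$.

Finally, apply Lemma 6(a) to small balls around the points $x_k\pm2\nu e_1\in\frac12E_k$. Every cost constructed has a positive definite Hessian that is constant outside a compact set. Its minimizer lies in $R\mathbb B$, because $|x_j|\le R/2$ and $2\nu\le R/2$. So all these costs belong to $\mathcal F_\infty$, which contradicts (H). ∎

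**Setup for the quantitative bounds.** Put $w:=\sqrt{\kappa/2}$ if $n\ge3$, and $w:=1$ if $n=2$. Let
$$H:=\operatorname{diag}(w^{-2},1,\dots,1),\qquad E_j:=\{z:(z-x_j)^\top H(z-x_j)<r_j^2\}.$$
Start with $x_0=0$, $r_0=R$ and $\phi_0(z)=\frac12z^\top Hz$. We will ensure that $E_{j+1}\subset\delta E_j$ and $|x_j|\le R/2$, and we use Lemma 6(b) at each step. Every modification takes place where the Hessian is exactly $H$. So all costs have Hessian between $\frac23H$ and $\frac43H$, and they belong to $\mathcal F_\kappa$.

If $\delta wr_k\ge2\nu$, Lemma 6(b) would contradict (H). Hence
$$\delta wr_k<2\nu.\tag{4}$$

To choose $E_{j+1}$, write $r=r_j$, $r'=r_{j+1}$ and $\sigma:=\delta/\sqrt n$. Take integers $1\le A\le B\le\sigma r/r'$. Center at $x_j$ an $A\times B\times\dots\times B$ array of adjacent open boxes with half-sides $(wr',r',\dots,r')$. The array lies in $\delta E_j$. It suffices to find a box that $Z_j$ misses, and to inscribe $E_{j+1}$ in it.

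**Proof of the lower bound in Theorem 2.** Let $s(r):=\min(wr,R)$ and $\Phi(r):=s(r)r^{n-2}$. The function $\Phi$ is continuous and strictly increasing on $(0,R]$. Define $r'$ by
$$\Phi(r')=\frac{\Phi(r)}{C_1N},\qquad C_1:=2n^2(2/\sigma)^{n-1}.$$
Since $s(r)/s(r')\le r/r'$, we have $\sigma r/r'\ge2$. Take
$$B:=\lfloor\sigma r/r'\rfloor,\qquad A:=\max\{1,\lfloor\sigma s(r)/(wr')\rfloor\}\le B.$$
Considering the cases $wr'\le R$ and $wr'>R$ separately gives $A\ge\frac\sigma2s(r)/s(r')$. Also $B\ge\frac\sigma2r/r'$. Therefore $AB^{n-2}\ge2n^2N$.

The curve $Z_j$ splits into at most $nN$ arcs on which all coordinates are monotone. Each such arc meets at most $nB$ boxes. Since $n^2NB<AB^{n-1}$, some box is missed.

It remains to check the centers. The component of $x_j$ in $e_1^\perp$ has norm at most $\delta R$. The first coordinate is zero until the first step with $A\ge2$. The array at that step lies in $\{|z_1|\le\sigma R\}$ and contains all later centers. Thus $|x_j|\le2\delta R\le R/2$.

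Now (4) gives
$$\frac{R^{n-1}}{(C_1N)^k}=\Phi(r_k)\le wr_k^{n-1}<(2\nu/\delta)^{n-1}w^{2-n}.$$
So $(C_1N)^k\ge cQ$, and the bound follows. ∎

**Proof of the lower bound in Theorem 3.** Take
$$A:=1,\qquad B:=\Big\lceil\big(2^n\Lambda/(\sigma r)\big)^{1/(n-2)}\Big\rceil,\qquad r':=\sigma r/B.$$
The centers stay in $e_1^\perp$, so $|x_j|\le\delta R$. The curve $Z_j$ splits into at most $\Lambda/(2r')+1\le\Lambda/r'$ arcs of length at most $2r'$. Each arc meets at most $2^{n-1}$ boxes. Since $2^{n-1}\Lambda B/(\sigma r)<B^{n-1}$, some box is missed.

We have $\Lambda/r'\le C(\Lambda/r)^p$. Equivalently, $C_2\Lambda/r'\le(C_2\Lambda/r)^p$ with $C_2=C^{n-2}$. Iterating and using (4),
$$(C_2\Lambda/R)^{p^k-1}\ge R/r_k>\delta\sqrt{2\kappa}.$$
Since $1/(p^k-1)\le n-2$, this gives $\Lambda/R\ge cX$. ∎

**Proof of the lower bound in Theorem 4.** Use the same $H$ and $\phi_0$, with $r_j:=(\delta/4)^jR$. Let $M$ be the largest integer with $\delta wr_M\ge2\nu$, so that $M\ge c\ln Q-C$. Since $N\ge1$, we may assume that $Q$ is large and $M\ge2$.

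All centers will lie in $\Pi:=\operatorname{span}(e_{n-1},e_n)$. The projection of $E_j$ onto $\Pi$ is a disc of radius $r_j$. We construct times $0=t_0<t_1<\dots<t_M\le T$, and write $y_j$ for the projection of $z_{\phi_j}(t_j)$ onto $\Pi$.

At step $j<M$, consider the line through $y_{j-1}$ and $y_j$. For $j=0$, use any line in $\Pi$ through $0$. Choose $x_{j+1}\in\Pi$ at distance $\frac34\delta r_j$ from $x_j$ and at least that far from the line. Then $E_{j+1}\subset\delta E_j$, and Lemma 6(b) gives $\phi_{j+1}$.

Let $t_{j+1}$ be the first time at which $z_{\phi_{j+1}}$ meets $\overline{E_{j+1}}$. This time is at most $T$. Otherwise Lemma 6(b) would give two costs with minimizers $x_{j+1}\pm2\nu e_1$ and the same input on $[0,T]$.

Since $0\notin\overline{E_1}$, the input on $[0,t_j]$ misses $E_j$ for $j\ge1$. Later modifications therefore preserve this part of the input, and the times increase strictly.

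The point $y_{j+1}$ is at least $\delta r_j/2$ from the line and at most $2r_j$ from $y_j$. For $1\le j<M$, the angle between $y_j-y_{j-1}$ and $y_{j+1}-y_j$ is thus at least $\delta/4$.

We now average over directions, as in Milnor (1950). For a uniformly random unit vector $b\in\Pi$, the inner products of $b$ with these two increments have opposite signs with probability at least $\delta/(4\pi)$. So for some $b$, the function $b^\top z_{\phi_M}$ needs at least $(M-1)\delta/(4\pi)$ monotone pieces on $[0,T]$. ∎

### 3.4 Proofs of the Upper Bounds

We analyze the seeker of Section 3.1 on a cost in $\mathcal F_\kappa$. The first lemma shows that if the seeker fails, its search region stays large.

**Lemma 7.** If $|\hat z-z^*|>\nu$, then for all $j\le k$,
$$a_1(K_j)\ge\nu/4,\qquad a_n(K_j)\ge\rho:=\nu/(2\sqrt\kappa).\qquad\square$$

*Proof.* Let $\Delta:=\phi(\hat z)-\phi(z^*)>m\nu^2/2$, and let
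$$\Omega:=\{x\in K_0:\phi(x)\le\phi(z^*)+\Delta/2\}.$$
This convex set contains $z^*+\rho\mathbb B$ and the initial part of $[z^*,\hat z]$ of length $\nu/2$. It suffices to show by induction that $\Omega\subset K_j$.

Let $x\in\Omega\subset K_j$ and $z\in\Gamma_j$. Both points lie in $nJ(K_j)$, so $|x-z|\le4nR$. Also $|g(z)-\nabla\phi(z)|\le\sqrt n\,\kappa mh/2$ and $\phi(z)\ge\phi(\hat z)$. By convexity,
$$g(z)^\top(x-z)\le\phi(x)-\phi(z)+2n^{3/2}\kappa mhR\le-\frac\Delta2+\frac{m\nu^2}4<0.$$
Hence $x\in K_{j+1}$ by (2). ∎

The second lemma shows that every large convex subset meets a raster with few segments and small length.

**Lemma 8.** Let $K'\subset K$ be bounded convex sets with nonempty interior. There exist $\pi$ and $d\in\mathbb Z_{\ge0}^{n-1}$ such that the raster $G(\pi,d)$ of $K$ meets $K'$, and the prefixes $d^i:=(d_1,\dots,d_{i-1})$, $2\le i\le n$, satisfy
$$2^{\|d^i\|}\le C\frac{v_{i-1}(K)}{v_{i-1}(K')},\qquad 2^{\|d^i\|}|L_i|\le C\frac{v_i(K)}{v_{i-1}(K')}.\qquad\square\tag{5}$$

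*Proof.* Write the ellipsoid $\frac12J(K')\subset K'$ as $o'+L'\mathbb B$, using Cholesky factorization with diagonal pivoting. This selects an ordering $\pi$ in which $L'$ is lower triangular, its diagonal is positive and nonincreasing, and $|L'_{il}|\le L'_{ll}$ for all $i,l$.

Thus $L'$ is a matrix of norm at most $n$ times $\operatorname{diag}(L'_{ll})$. Its $l$-th singular value is therefore at most $nL'_{ll}$, and (1) gives
$$L'_{ll}\ge a_l(K')/(2n^2).$$

In the coordinates $y=L^{-1}(z-o)$ for this ordering, the ellipsoid becomes $y'+F\mathbb B\subset\mathbb B$. Here $F=L^{-1}L'$ is lower triangular, with $F_{ll}=L'_{ll}/L_{ll}\in(0,1]$. Let $d_l$ be the least integer with $2^{-d_l}\le F_{ll}/\sqrt n$.

We round one coordinate at a time, as in Babai (1986). Choose $\xi_1,\dots,\xi_{n-1}\in[0,1/\sqrt n]$ in this order so that $(y'+F\xi)_l\in2^{-d_l}\mathbb Z$, and set $\xi_n=0$. Since $|\xi|\le1$, this gives a point of $K'\cap G(\pi,d)$. Moreover,
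$$2^{\|d^i\|}\le C\,L_{11}\cdots L_{i-1,i-1}\,/\,v_{i-1}(K').$$

The product $L_{11}\cdots L_{i-1,i-1}$ is a minor of $L$, so it is at most $v_{i-1}(W)$. Next, project $L_1,\dots,L_i$ onto the orthonormal vectors $e_1,\dots,e_{i-1},L_i/|L_i|$, taken in the ordering $\pi$. The resulting matrix is triangular, with determinant $L_{11}\cdots L_{i-1,i-1}|L_i|$. This determinant is at most the product of the $i$ largest singular values of $L$, which is $v_i(W)$. Finally, $v_l(W)\le n^lv_l(K)$ for every $l$ by (1), and (5) follows. ∎

**Proof of the upper bounds in Theorems 2 and 4.** In each round, use all rasters with $\|d\|\le s$, for an integer $s\ge0$. They have at most $C2^s(s+1)^{n-2}$ segments in total.

Suppose that the seeker fails. By Lemma 7, all regions have nonempty interior. Since $K_{j+1}$ misses $\Gamma_j$, the raster that Lemma 8 gives for $K_{j+1}\subset K_j$ has $\|d\|>s$. The first inequality in (5), with $i=n$, yields
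$$v_{n-1}(K_{j+1})\le C2^{-s}v_{n-1}(K_j).$$
By Lemma 7,
$$(\nu/4)\rho^{n-2}\le(C2^{-s})^k(2R)^{n-1},$$
so $2^s\le C_3Q^{1/k}$. The least $s$ that violates this inequality gives a successful seeker, and (3) proves Theorem 2.

For Theorem 4, use this seeker with $k=\lceil\ln Q\rceil$ and an artificial delay $T/(k+1)$. It makes at most $C$ strokes in each of $k+1$ intervals. ∎

**Proof of the upper bound in Theorem 3.** Let $\lambda:=2Re^{\bar u}$, where $\bar u$ is at least a large constant and will be fixed at the end. Use the raster $(\pi,d)$, with $d\in\mathbb Z_{\ge0}^{i-1}$, whenever
$$2^{\|d\|}\,|L_i|\,(1+\|d\|)^n\le\lambda\tag{6}$$
and the corresponding inequality holds for every prefix of $d$.

This family is finite and prefix-closed. It includes the empty indices, because $|L_1|\le2nR$. Its total length is at most $C\lambda\sum_{s\ge0}(1+s)^{n-2}(1+s)^{-n}$. By (3), $\Lambda\le C\lambda$.

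Suppose that the seeker fails, so that Lemma 7 applies. We show that this bounds $\bar u$.

*Step 1: progress in one round.* Put
$$u_l:=\ln\frac{\lambda}{a_l(K_j)},\qquad u_l':=\ln\frac{\lambda}{a_l(K_{j+1})}.$$
Both sequences are nondecreasing in $l$, and $\bar u\le u_l\le u_l'$.

The raster given by Lemma 8 meets $K_{j+1}$, so it was not used. Hence one of its prefixes $d^i$, with $i\ge2$, violates (6). Fix one such $i$ and call it the *type* of the round.

The first inequality in (5) gives $1+\|d^i\|\le Cu'_{i-1}$. The second then gives
$$\lambda\,v_{i-1}(K_{j+1})\le C(u'_{i-1})^n\,v_i(K_j).$$
Taking logarithms,
$$\sum_{l<i}(u_l'-u_l)\ge u_i-C_4\ln u'_{i-1}.\tag{7}$$

*Step 2: a potential that grows for every type.* Let $\theta_l:=u_l/u_l'\in(0,1]$ and $\eta:=C_4(\ln u'_{i-1})/u'_{i-1}$. Divide (7) by $u_i'$, and use $u_l'\le u_i'$ for $l<i$. This gives $\sum_{l<i}(1-\theta_l)\ge\theta_i-\eta$. Since $\theta_l\le1$ for $l>i$, it follows that
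$$\theta_1+\dots+\theta_n\le n-1+\eta,$$
whatever the type. By the inequality of arithmetic and geometric means,
$$(\theta_2\cdots\theta_n)^{1/(n-1)}\le\frac{n-2+\eta+(1-\theta_1)}{n-1}\le\frac{e^{\eta+1-\theta_1}}{p}\le\frac{e^\eta}{p\,\theta_1}.$$
Thus the potential $P:=u_1(u_2\cdots u_n)^{1/(n-1)}$ satisfies
$$P'\ge p\,e^{-\eta}P.\tag{8}$$

*Step 3: the errors are summable.* Fix $i$. The quantity $U:=u_1+\dots+u_{i-1}$ never decreases. We claim that $U'\ge(1+\frac1{2n})U$ in every round of type $i$. If not, then $u'_{i-1}\le U'\le2nu_i$. For large $\bar u$, (7) would then give
$$U'-U\ge u_i-C_4\ln(2nu_i)\ge\frac{u_i}2\ge\frac U{2n},$$
a contradiction.

So in the $q$-th round of type $i$,
$$u'_{i-1}\ge\frac{U'}{i-1}\ge\bar u\Big(1+\frac1{2n}\Big)^q.$$
The function $(\ln x)/x$ decreases for $x\ge e$. Summing over $q$ and $i$, the total of $\eta$ over all rounds is at most $C(\ln\bar u)/\bar u$, independently of $k$.

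*Step 4: conclusion.* Let $\beta:=\ln(8R/\nu)$. Initially $P=\bar u^2$. By Lemma 7, its final value is at most $(\bar u+\beta)(\bar u+\beta+\frac12\ln\kappa)$. Combine this with (8), Step 3, and $\bar u/(\bar u+\beta)\ge e^{-\beta/\bar u}$:
$$\bar u+\beta+\tfrac12\ln\kappa\ \ge\ p^k\bar u\exp\Big(-\frac{C\ln\bar u+\beta}{\bar u}\Big)\ \ge\ p^k(\bar u-C\ln\bar u-\beta).$$
Since $p^k/(p^k-1)\le n-1$, we obtain
$$\bar u\le\ln X+C_5\ln\bar u,$$
where $C_5$ depends only on $n$ and $R/\nu$.

This inequality is false for $\bar u:=\ln X+C_6\ln(2+\ln X)$ when $C_6=C_6(n,R/\nu)$ is large. With that choice the seeker succeeds, and $\Lambda\le CRX(2+\ln X)^{C_6}$. ∎

**Remark 9.** The costs in the lower bounds of Theorems 2–4 have Hessian everywhere between $\frac23H$ and $\frac43H$, for one fixed matrix $H$. These bounds therefore persist if the controller is given $H$ in advance, and a better Hessian estimator cannot remove them. Nonquadratic costs are essential, since a quadratic is determined by its values at finitely many points that can be chosen beforehand. □

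## 4. Numerical Illustration

The table evaluates the exponents of $\kappa$ in Theorems 2 and 3. Each entry gives the exponent for strokes, followed by the exponent for travel.

| | $D<T\le2D$ | $2D<T\le3D$ | $3D<T\le4D$ |
|---|---|---|---|
| $n=3$ | $1/2,\ \ 1/2$ | $1/4,\ \ 1/6$ | $1/6,\ \ 1/14$ |
| $n=4$ | $1,\ \ 1$ | $1/2,\ \ 2/5$ | $1/3,\ \ 4/19$ |
| $n=6$ | $2,\ \ 2$ | $1,\ \ 8/9$ | $2/3,\ \ 32/61$ |

For fixed $T$ and $D$, the travel exponent also governs the least peak speed. Indeed, a peak speed $V$ allows travel at most $VD$ per delay interval, and our seeker can run at speed $C\lambda/\tau$.

For $n=2$, the dimension of the example in Poveda and Krstić (2020), both budgets stay bounded as $\kappa\to\infty$. The dependence on the Hessian begins with the third input.

## 5. Conclusions

We determined the probing effort that deterministic extremum seeking needs to meet a prescribed time on smooth strongly convex maps, up to logarithmic factors in fixed dimension. With a measurement delay and at least three inputs, no controller with inputs of locally finite length has a Hessian-independent settling time. The best time grows like $\ln\kappa$ under a large fixed stroke budget, and like $\ln\ln\kappa$ under a large fixed travel budget.

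The matching controller knows $\kappa$, uses noise-free measurements, and stores them along curves. We have not shown that a finite-dimensional differential equation attains the same bounds. Noise, randomized controllers and the remaining logarithmic factors are left open.

## References

Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6.

Bambah, R.P. and Woods, A.C. (1971). On a problem of Danzer. *Pacific J. Math.*, 37.

Brânzei, S. and Li, J. (2021). The query complexity of local search and Brouwer in rounds. arXiv:2101.00061.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *Conference on Learning Theory*.

Espitia, N., Krstić, M., and Poveda, J.I. (2025). Prescribed-time Newton extremum seeking using delays and time-periodic gains. arXiv:2502.05464.

Garg, K. and Panagou, D. (2018). Fixed-time stable gradient-flow schemes: Applications to continuous-time optimization. arXiv:1808.10474.

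Ghaffari, A., Krstić, M., and Nešić, D. (2012). Multivariable Newton-based extremum seeking. *Automatica*, 48, 1759–1767.

Har-Peled, S. and Jones, M. (2021). Stabbing convex bodies with lines and flats. *Symposium on Computational Geometry*, 42:1–42:12.

Insperger, T. (2006). Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Trans. Control Syst. Technol.*, 14.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience.

Liu, K. (2026). Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675.

Llewellyn, D.C., Tovey, C., and Trick, M. (1989). Local optimization on graphs. *Discrete Appl. Math.*, 23.

Milne, S.C. (1980). Peano curves and smoothness of functions. *Adv. Math.*, 35.

Milnor, J. (1950). On the total curvature of knots. *Ann. of Math.*, 52.

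Muehlebach, M. and Jordan, M.I. (2020). Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Oliveira, T.R., Krstić, M., and Tsubakino, D. (2017). Extremum seeking for static maps with delays. *IEEE Trans. Autom. Control*, 62(4), 1911–1926.

*Optimal oracle complexity across all dimensions with quadratic work per iteration* (2026). arXiv:2612.37288.

Poveda, J.I. and Krstić, M. (2020). Fixed-time Newton-like extremum seeking. arXiv:2012.13015.

Poveda, J.I. and Krstić, M. (2021). Nonsmooth extremum seeking control with user-prescribed fixed-time convergence. *IEEE Trans. Autom. Control*, 66.

Yilmaz, C.T. and Krstić, M. (2024). Prescribed-time extremum seeking for delays and PDEs using chirpy probing. *IEEE Trans. Autom. Control*.
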